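\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\title{Discontinuity sets of the $\epsilon$-enlargement and the limits of\\ an extragradient-type algorithm on hyperbolic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Batista, Bento and Ferreira stated that the $\epsilon$-enlargement of a maximal monotone vector field with full domain is lower semicontinuous, and deduced the convergence of an extragradient-type algorithm. We determine how much of this is true on the hyperbolic space $\Hy^n$, $n\ge2$. Lower semicontinuity holds outside countably many Lipschitz hypersurfaces. In $\Hy^2$ the exceptional sets are exactly the countable unions of disjoint geodesics. On a surface with curvature arbitrarily close to $-1$, countably many Lipschitz curves need not suffice. On $\Hy^n$, the infinite runs of the algorithm converge to solutions, for all Killing perturbations of the field and all closed convex sets giving a solvable problem, if and only if the field is single-valued on every ideal simplex where it has a Killing selection. For one unconstrained problem the algorithm fails from almost every starting point, whatever its parameters.\\

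\noindent
{\bf Keywords:} Extragradient algorithm; hyperbolic space; $\epsilon$-enlargement; exceptional set; Killing field.
\end{abstract}

\section{Introduction}

Extragradient methods with line search solve a variational inequality by separating the current iterate from the solutions with a hyperplane. If the operator is point-to-set, a line search may be trapped at a discontinuity, as is well known for steepest descent \cite{Wolfe}. In $\R^n$, Iusem and Lucambio P\'erez \cite{IP} avoided this by taking the search direction from the $\epsilon$-enlargement of \cite{BIS}, which is lower semicontinuous even when the operator is not.

Variational inequalities on Hadamard manifolds go back to \cite{Nem}, and extragradient methods for single-valued fields were given in \cite{FPN,TH}. Batista, Bento and Ferreira defined the enlargement $X^\epsilon$ of a vector field in \cite{BBF16} and treated the point-to-set case in \cite{BBF}. They state that $X^\epsilon$ is lower semicontinuous whenever $\epsilon>0$ and $X$ is maximal monotone with full domain \cite[Theorem 2.1]{BBF}. They conclude that, on manifolds with convex half-spaces, every infinite run of their algorithm on a solvable problem converges to a solution \cite[Theorem 3.1]{BBF}. These manifolds include all hyperbolic spaces and all Hadamard surfaces. However, the proof of the first statement composes parallel transports as if they were independent of the path, and it uses an index $k_0$ that depends on the test point. As we shall see, both statements are false on $\Hy^n$.

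Our purpose is to find the best statements that can replace them. For $X$ as above on $\Hy^n$, let $\Lambda(X)$ be the union of the ideal simplices on which some Killing field is a selection of $X$. We prove that $X^\epsilon$ is lower semicontinuous at $p$ exactly when $X^\epsilon(p)$ is a point or has interior points, and that this holds outside countably many Lipschitz hypersurfaces (Theorem~\ref{th:ae}). In $\Hy^2$ we identify all possible exceptional sets (Theorem~\ref{th:exact}). The covering by Lipschitz hypersurfaces fails under arbitrarily small variations of the curvature (Theorem~\ref{th:pinched}). The convergence statement holds for all Killing perturbations of $X$ if and only if $X$ is single-valued on $\Lambda(X)$ (Theorem~\ref{th:iff}). Finally, although the exceptional set is null, it can block the algorithm from almost every starting point (Theorem~\ref{th:jam}).

We know of no published correction of \cite{BBF}. Other Euclidean identities that had been used on Hadamard manifolds were shown in \cite{KLLN} to force flatness. Our coordinates come from the infinitesimal Pogorelov map of rigidity theory; see \cite{Izm}. The set $\Lambda(X)$ is analogous to the maximally stretched laminations of Danciger, Gu\'eritaud and Kassel \cite{DGK}, and the averaging identity in Lemma~\ref{le:slater} is the one used in Minty's extension argument \cite{Minty}.

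Section~\ref{sec:not} fixes the notation. Section~\ref{sec:enl} describes the discontinuities of the enlargement, Section~\ref{sec:alg} treats the algorithm, and Section~\ref{sec:con} contains closing remarks.

\subsection{Notation and terminology}\label{sec:not}

Throughout, $M$ is a Hadamard manifold of dimension $n\geq 2$, and {\it $X$ is a maximal monotone vector field with $X(p)\ne\varnothing$ for all $p\in M$}. For $\epsilon\ge0$, its enlargement is
\begin{equation}\label{eq:enl}
X^\epsilon(p):=\{u\in T_pM:\ \langle u,\exp_p^{-1}q\rangle+\langle v,\exp_q^{-1}p\rangle\le\epsilon\ \text{ for all } q\in M,\ v\in X(q)\}.
\end{equation}
Maximal monotonicity means that $X^0=X$. By \cite[Propositions 2.2--2.6]{BBF16}, the sets $X^\epsilon(p)$ are closed and convex, $X^\epsilon$ is bounded on bounded sets, and $\{(\epsilon,p,u):u\in X^\epsilon(p)\}$ is closed. We use these facts freely. They imply that if $X(p)=\{u\}$, $p^k\to p$ and $u^k\in X(p^k)$, then $u^k\to u$.

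The field $X^\epsilon$ is {\it lower semicontinuous} at $p$ if, whenever $p^k\to p$ and $u\in X^\epsilon(p)$, there are $u^k\in X^\epsilon(p^k)$ with $u^k\to u$. We write $D_\epsilon(X)$ for the set of points where this fails. If $K$ is a Killing field, then $\langle K,\gamma'\rangle$ is constant along each geodesic $\gamma$, so $(X+K)^\epsilon=X^\epsilon+K$.

On $\Hy^n$, of curvature $-1$, we use the Klein model, whose geodesics are the chords of the open unit ball $B\subset\R^n$. A dot denotes the Euclidean product. With $\omega(x)=\sqrt{1-|x|^2}$, we identify $x\in B$ with the point $(1,x)/\omega(x)$ of the hyperboloid, and $a\in\R^n$ with the tangent vector $(a\cdot x,a)/\omega(x)$ at that point. The Killing fields are then the maps $x\mapsto Ax+c$ with $A$ skew-symmetric. On the hyperboloid, $\exp_p^{-1}q=(d/\sinh d)(q-p\cosh d)$, where $d=d(p,q)$. Since $\cosh d(x,y)=(1-x\cdot y)/(\omega(x)\omega(y))$, this gives
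\begin{equation}\label{eq:rho}
\langle a,\exp_x^{-1}y\rangle=\frac{a\cdot(y-x)}{\rho(x,y)},\qquad \rho(x,y):=(1-x\cdot y)\frac{\tanh d(x,y)}{d(x,y)}.
\end{equation}
The function $\rho$ is positive on $B\times B$. It extends continuously to $B\times\overline B$, with $\rho(x,y)=0$ for $|y|=1$. Definition \eqref{eq:enl} becomes
\begin{equation}\label{eq:klein}
X^\epsilon(x)=\{a\in\R^n:\ (a-b)\cdot(x-y)\ge-\epsilon\rho(x,y)\ \text{ for all } y\in B,\ b\in X(y)\}.
\end{equation}
Thus monotone fields on $\Hy^n$ are Euclidean monotone operators on $B$. In particular, the Euclidean subdifferential of a convex function $\varphi:B\to\R$ is a maximal monotone field on $\Hy^n$.

\section{The discontinuities of the enlargement}\label{sec:enl}

This section describes $D_\epsilon(X)$ for $\epsilon>0$. Except in Theorem~\ref{th:pinched}, we take $M=\Hy^n$.

\begin{definition}
An ideal simplex is a set $\Delta=B\cap\conv\{\xi_0,\dots,\xi_l\}$, where $l\ge1$ and the $\xi_i$ are affinely independent unit vectors. It is rigid if there is a Killing field $K$ with $K(x)\in X(x)$ for all $x\in\Delta$. The union of the rigid simplices is denoted by $\Lambda(X)$.
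\end{definition}

Passing to a face, we see that each point of $\Lambda(X)$ lies in the relative interior of a rigid simplex. For a Killing field $K$ we have $(K(y)-K(z))\cdot(y-z)=0$. Hence, for fixed $a$ and $z$,
\begin{equation}\label{eq:aff}
y\mapsto (a-K(y))\cdot(z-y)\quad\text{is an affine function.}
\end{equation}

\begin{lemma}\label{le:key}
Let $\Delta$ be a rigid simplex with Killing field $K$, and let $x\in\Delta$.
\begin{itemize}
\item[i)] $(a'-K(x))\cdot(x'-x)\ge0$ for all $x'\in B$ and $a'\in X^\epsilon(x')$.
\item[ii)] If $x$ is in the relative interior of $\Delta$, then $X^\epsilon(x)-K(x)$ is orthogonal to $\Delta-x$.
\item[iii)] If $x$ is an interior point of $\Lambda(X)$ and $X(x)$ is a singleton, then $X^\epsilon(x)=X(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
By \eqref{eq:klein}, the affine function $y\mapsto(a'-K(y))\cdot(x'-y)$ is at least $-\epsilon\rho(x',y)$ on $\Delta$. It is therefore nonnegative at the vertices, and hence on $\Delta$. This proves (i). For $x'=x$ the function equals $(a'-K(x))\cdot(x-y)$. If it vanishes at a relative interior point, it vanishes on $\Delta$, which proves (ii).

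For (iii), let $X(x)=\{b\}$, $a\in X^\epsilon(x)$ and $e\in\R^n$. For small $t>0$, item (i) at the point $x+te\in\Lambda(X)$ gives $b_t\in X(x+te)$ with $(b_t-a)\cdot e\ge0$. Letting $t\to0$ yields $(b-a)\cdot e\ge0$ for every $e$, so $a=b$.
\end{proof}

Let $\Gamma$ be the closure of the graph of $X$ in $\overline B\times\R^n$. It is a monotone set. Put
\begin{equation}\label{eq:Phi}
\Phi(x,a):=\inf_{(y,b)\in\Gamma}\big[(b-a)\cdot(y-x)+\epsilon\rho(x,y)\big].
\end{equation}
Then $\Phi$ is concave in $a$, and $X^\epsilon(x)=\{a:\Phi(x,a)\ge0\}$.

\begin{lemma}\label{le:slater}
The function $\Phi$ is continuous on $B\times\R^n$. If $x\notin\Lambda(X)$, then $\Phi(x,a)>0$ for some $a$.
\end{lemma}
\begin{proof}
Let $(x,a)$ range over a compact set. Choose $r,m>0$ such that the closed Euclidean balls of radius $r$ about these points $x$ lie in $B$ and $X$ is bounded by $m$ on them. For $(y,b)\in\Gamma$ with $b\neq0$, monotonicity between $y$ and $x+rb/|b|$ gives $b\cdot(y-x)\ge r|b|-2m$. So the bracket in \eqref{eq:Phi} is at least $r|b|-2m-2|a|$, while it is at most $\epsilon$ for $y=x$. The infimum is thus a minimum over a fixed compact set $\Gamma_0\subset\Gamma$, and $\Phi$ is continuous.

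Fix $x\notin\Lambda(X)$ and $a_0\in X(x)$. Let $Z\subset\Gamma$ be the compact, possibly empty, set where the bracket vanishes for $a=a_0$. Both terms of the bracket are nonnegative, so $|y|=1$ and $(b-a_0)\cdot(y-x)=0$ on $Z$. We claim that $x\notin\conv\{y:(y,b)\in Z\}$.

Otherwise $x=\sum_{i=0}^l\lambda_i\xi_i$, a convex combination with positive weights, where $(\xi_i,b_i)\in Z$ and the $\xi_i$ are affinely independent. As $|x|<1$, we have $l\ge1$. Moreover,
\[
\sum_{i,j}\lambda_i\lambda_j(b_i-b_j)\cdot(\xi_i-\xi_j)=2\sum_i\lambda_i\,b_i\cdot(\xi_i-x)=2\sum_i\lambda_i\,a_0\cdot(\xi_i-x)=0 .
\]
By monotonicity, every term on the left vanishes. Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{\xi_i-\xi_0\}$. Define a linear map $N$ by $N(\xi_i-\xi_0)=b_i-b_0$ and $N=0$ on $V^\perp$. The vanishing of the terms says that $PN$ is skew-symmetric. Hence $A=N-N^T(I-P)$ is skew-symmetric, and the Killing field $K(z)=b_0+A(z-\xi_0)$ satisfies $K(\xi_i)=b_i$. For $b\in X(y)$, the affine function $z\mapsto(b-K(z))\cdot(y-z)$ is nonnegative at each $\xi_i$, and so on their convex hull. By maximality, $K(z)\in X(z)$ on this ideal simplex. This contradicts $x\notin\Lambda(X)$ and proves the claim.

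Consequently there is $e$ with $e\cdot(y-x)<0$ on $Z$. Replacing $a_0$ by $a_0+te$, $0<t\le1$, adds $-te\cdot(y-x)$ to the bracket. The result is positive wherever $e\cdot(y-x)<0$. On the rest of $\Gamma_0$, which is compact and disjoint from $Z$, the original bracket has a positive minimum. Thus $\Phi(x,a_0+te)>0$ for small $t$.
\end{proof}

\begin{theorem}\label{th:ae}
Let $X$ be maximal monotone on $\Hy^n$ with full domain, and let $\epsilon>0$.
\begin{itemize}
\item[i)] If $x\notin\Lambda(X)$, then $X^\epsilon(x)$ has nonempty interior and $X^\epsilon$ is lower semicontinuous at $x$. If $x\in\Lambda(X)$, then $X^\epsilon(x)$ has empty interior, and $X^\epsilon$ is lower semicontinuous at $x$ if and only if $X^\epsilon(x)$ is a singleton.
\item[ii)] The set $D(X):=D_\epsilon(X)$ does not depend on $\epsilon$. It is a union of relative interiors of rigid simplices.
\item[iii)] $D(X)$ is covered by countably many Lipschitz hypersurfaces. In particular, $X^\epsilon$ is lower semicontinuous almost everywhere.
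\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $x\notin\Lambda(X)$ and take $\hat a$ with $\Phi(x,\hat a)>0$. By continuity, $\hat a$ is an interior point of $X^\epsilon(x)$. Given $a\in X^\epsilon(x)$ and $0<\theta<1$, concavity gives $\Phi(x,(1-\theta)a+\theta\hat a)>0$. So $(1-\theta)a+\theta\hat a\in X^\epsilon(x')$ for all $x'$ near $x$. Hence $\dist(a,X^\epsilon(x'))\to0$ as $x'\to x$, which is lower semicontinuity.

Now let $x$ lie in the relative interior of a rigid simplex $\Delta$ with Killing field $K$. The interior of $X^\epsilon(x)$ is empty by Lemma~\ref{le:key}(ii). If $X^\epsilon(x)$ is a singleton, any selection of $X$ shows lower semicontinuity at $x$. Conversely, assume lower semicontinuity, and let $a\in X^\epsilon(x)$ and $e\in\R^n$. Take $a^k\in X^\epsilon(x+e/k)$ with $a^k\to a$. Lemma~\ref{le:key}(i) gives $(a-K(x))\cdot e\ge0$. As $e$ is arbitrary, $a=K(x)$.

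(ii) For $0<\theta<1$ we have $\theta X^\epsilon(x)+(1-\theta)X(x)\subset X^{\theta\epsilon}(x)\subset X^\epsilon(x)$. So whether $X^\epsilon(x)$ is a singleton does not depend on $\epsilon>0$, and by (i) neither does $D_\epsilon(X)$.

Let $x\in D(X)$, with $\Delta$ and $K$ as above, and take $\nu\ne0$ with $K(x)+\nu\in X^\epsilon(x)$. Any $x'$ in the relative interior of $\Delta$ can be written as $\theta x+(1-\theta)z$ with $z\in\Delta$ and $0<\theta<1$. Let $b\in X(y)$. By \eqref{eq:aff}, the inequality $(K(z)-b)\cdot(z-y)\ge0$ and the equality $\nu\cdot(x'-x)=0$,
\[
(K(x')+\theta\nu-b)\cdot(x'-y)\ \ge\ \theta\,(K(x)+\nu-b)\cdot(x-y)\ \ge\ -\epsilon\rho(x,y).
\]
Since $|d(x,y)-d(x',y)|\le d(x,x')$, formula \eqref{eq:rho} gives $\rho(x,y)\le C\rho(x',y)$ with $C$ independent of $y$. Thus $X^{C\epsilon}(x')$ contains both $K(x')$ and $K(x')+\theta\nu$, and $x'\in D(X)$.

(iii) For each $x\in\Lambda(X)$ choose a rigid simplex containing $x$, and let $\kappa(x)$ be the value at $x$ of its Killing field. For $x,x'\in\Lambda(X)$, $a\in X^\epsilon(x)$ and $a'\in X^\epsilon(x')$, Lemma~\ref{le:key}(i) gives
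\[
(a'-\kappa(x))\cdot(x'-x)\ge0,\qquad(\kappa(x')-a)\cdot(x'-x)\ge0 .
\]
Adding these shows that $x\mapsto X^\epsilon(x)+\kappa(x)$ is a monotone operator with domain $\Lambda(X)\subset\R^n$. By (i), it is multivalued exactly on $D(X)$. Zaj\'{\i}\v{c}ek \cite{Zaj} proved that the set where a monotone operator in a separable Banach space is multivalued can be covered by countably many Lipschitz hypersurfaces. This gives (iii).
\end{proof}

The next result shows that nothing more can be said in the plane.

\begin{theorem}\label{th:exact}
A subset of $\Hy^2$ equals $D(X)$ for some maximal monotone $X$ with full domain if and only if it is the union of an at most countable family of pairwise disjoint complete geodesics. In $\Hy^n$, the union of any at most countable family of pairwise disjoint hyperplanes is such a set $D(X)$.
\end{theorem}
\begin{proof}
Let $n=2$. By Theorem~\ref{th:ae}, $D(X)$ contains no triangle, so it is a union of rigid geodesics. If two of them crossed at $x$, Lemma~\ref{le:key}(ii) would make $X^\epsilon(x)$ a singleton, contrary to $x\in D(X)$. So they are disjoint. There are at most countably many, since $D(X)$ has $\sigma$-finite length.

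Conversely, in any dimension, let $H_j=\{x\in B:\ell_j(x)=0\}$, $j\geq1$, be disjoint hyperplanes, where $\ell_j(x)=\nu_j\cdot x-c_j$ and $|\nu_j|=1$. Let $X$ be the Euclidean subdifferential of $\sum_j2^{-j}|\ell_j|$, that is,
\[
X(x)=\sum_j2^{-j}\operatorname{Sgn}(\ell_j(x))\,\nu_j,\qquad \operatorname{Sgn}(0)=[-1,1].
\]
For $i\ne j$, the function $\ell_i$ has constant nonzero sign on $H_j$. So on $H_j$ the value of $X$ is a fixed nondegenerate segment. Therefore $H_j\subset\Lambda(X)$, and $H_j\subset D(X)$ by Theorem~\ref{th:ae}(i). Off the hyperplanes $X$ is single-valued. By Lemma~\ref{le:key}(iii), it remains to show that $\Lambda(X)=B$.

Let $x\in B$ lie on no $H_j$, and put $E=\{y\in\overline B:\ell_j(y)\ell_j(x)\ge0\text{ for all }j\}$. This set is compact and convex, and the vector $X(x)$ belongs to $X(y)$ for all $y\in E\cap B$. Let $y\in B$ be a boundary point of $E$. If $y\in H_j$ for some $j$, then $H_j\subset E$ by the constancy of signs. Otherwise there are hyperplanes $H_{j_k}$ whose distance to $y$ tends to zero, and we may assume that they converge to a hyperplane $H$ through $y$. For each $i$ and all large $k$, $H_{j_k}$ lies on the same side of $H_i$ as $y$. Hence $H\subset E$. In both cases $y$ is not an extreme point of $E$. So all extreme points of $E$ are unit vectors, and $x$ lies in an ideal simplex contained in $E$. This simplex is rigid, with constant $K$.
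\end{proof}

Hadamard surfaces also satisfy the hypotheses of \cite{BBF}. We now show that Theorem~\ref{th:ae}(iii) does not extend to them.

\begin{theorem}\label{th:pinched}
For every $\eta\in(0,1)$ there are a Hadamard surface with curvature in $[-1-\eta,-1+\eta]$ and a maximal monotone field $X$ on it, with full domain, such that for every $\epsilon>0$ the set $D_\epsilon(X)$ contains uncountably many disjoint nondegenerate geodesic segments. In particular, $D_\epsilon(X)$ is not covered by countably many Lipschitz curves.
\end{theorem}
\begin{proof}
In this proof $x,y$ are real coordinates. Put $r_1=1/100$, $r_{m+1}=e^{-1/r_m}$, and
\[
C:=\Big\{\sum_{m\geq1}\sigma_mr_m:\ \sigma_m\in\{0,1\}\Big\}.
\]
Let $c_{m,j}$, $0\le j<2^m$, be the sums $\sum_{i\le m}\sigma_ir_i$. Set $x_{m,j}=r_m^{-1/2}+j$ and $w_{m,j}=r_me^{-2x_{m,j}}$. We call $[x_{m,j},x_{m,j}+1]$ the window $(m,j)$. It lies in $[r_m^{-1/2},2r_m^{-1/2}]$. For each $m$, a point of $C$ is within $2r_{m+1}\le w_{m,j}$ of one $c_{m,j}$ and at least $r_m/2$ away from the others.

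Fix a nonzero smooth $\chi:\R\to[0,1]$ supported in $(0,1)$, and a small $s>0$. Give $\R^2$ the metric $dx^2+G^2dy^2$, where
\[
G=e^{\psi}\cosh x,\qquad \psi(x,y)=s\sum_{m,j}\chi(|x|-x_{m,j})\tanh\frac{y-c_{m,j}}{w_{m,j}} .
\]
The terms have disjoint supports, so $\psi$, $\psi_x$ and $\psi_{xx}$ are uniformly $O(s)$. The metric is complete and invariant under $x\mapsto-x$. For small $s$, its curvature $-G_{xx}/G$ is within $\eta$ of $-1$, $G\ge1/2$ everywhere, and $G_x/G\ge1/2$ for $x\ge1$. Horizontal lines are geodesics. Below, the constants in $\lesssim$ and $\asymp$ depend only on $s$ and $\chi$.

Along a unit speed geodesic $\gamma$, the quantity $\mu:=\langle\partial_y,\gamma'\rangle=G^2\dot y$ satisfies $\dot\mu=\mu\psi_y\dot y\ge0$. So $\mu$ keeps its sign and $\partial_y$ is a monotone field. If $\alpha/2\le\mu\le2\alpha$ and $0<\alpha\le1/10$, then $|\dot x|\ge1/2$. If also $\dot x>0$ and $x\ge-1$, then
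\begin{equation}\label{eq:shallow}
\frac{dy}{dx}\asymp\alpha e^{-2x},\qquad \frac{d\log\mu}{dx}=\psi_y\frac{dy}{dx}.
\end{equation}

Let $f$ be the distance to the closed convex hull of $\R\times C$. It is a convex function. Put $X=\partial_y+\partial f$. This field is monotone with full domain. It is maximal: if $u\in X^0(p)$, letting $q\to p$ along geodesics in \eqref{eq:enl} gives $\langle u-\partial_y,e\rangle\le f'(p;e)$ for all $e$. We fix $p=(x_0,y_0)\in[-1,1]\times C$ and prove in three steps that $p\in D_\epsilon(X)$.

{\it Step 1: if $x\ge2$ and $f(x,y)<1$, then $\dist(y,C)\lesssim e^{-x}$.}
Consider the complete geodesic $(\tilde x(t),\tilde y(t))$ through $(x-1,y)$ with vertical tangent there. It satisfies $\tilde x''=(G_x/G)(1-\tilde x'^2)\ge(1-\tilde x'^2)/2$, so $\tilde x(t)\ge x-1+2\log\cosh(t/2)$. Since $|\tilde y'|\le1/G$, we get $|\tilde y-y|\lesssim e^{-x}$. Suppose this geodesic misses $\R\times C$. Then the connected set $(\R\times C)\cup(\{0\}\times\R)$ lies in the half-plane that it bounds on the side opposite to $(x,y)$. That half-plane is convex and at distance $1$ from $(x,y)$, so $f(x,y)\ge1$. Hence the geodesic meets $\R\times C$, which proves the claim.

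{\it Step 2: $(1+c)\partial_y\in X^\epsilon(p)$ for some $c>0$.}
For a unit speed ray $\gamma$ from $p$, put $\alpha=\mu(0)$ and
\[
h(t)=\mu(t)-\alpha+f(\gamma(t))/t .
\]
This function is nonnegative and nondecreasing. For $u=(1+c)\partial_y$ and $q=\gamma(t)$, the left side of the inequality in \eqref{eq:enl} is at most $t(c\alpha-h(t))$. So it suffices to find $A\ge1$ and $c_0>0$ such that $h(A/\alpha)\ge c_0\alpha$ whenever $\alpha>0$, and then to take $c=\min\{c_0,\epsilon/A\}$.

First let $\alpha$ be small, and suppose that $h(1/\alpha)<c_0\alpha$, where $c_0\le1$. By symmetry assume $\dot x>0$. Then $\alpha\le\mu\le(1+c_0)\alpha$ up to the point $(x_1,y_1)=\gamma(1/\alpha)$. At that point $f<1$, $x_1\ge1/(3\alpha)$ and $y_1-y_0\asymp\alpha$. Step 1 gives $y'\in C$ with $|y'-y_1|\lesssim e^{-1/(3\alpha)}$. Thus $y'-y_0\asymp\alpha$, so $\alpha\asymp r_m$, where $m$ is the first index at which the digits of $y_0$ and $y'$ differ. Choose $j$ with $|y'-c_{m,j}|\le w_{m,j}$. For small $\alpha$, the window $(m,j)$ lies in $[x_0,x_1]$ and $e^{-1/(3\alpha)}\le w_{m,j}$. In this window, \eqref{eq:shallow} gives
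\[
|y-c_{m,j}|\lesssim w_{m,j},\qquad \frac{dy}{dx}\asymp w_{m,j},\qquad\text{hence}\qquad \frac{d\log\mu}{dx}\gtrsim\chi(x-x_{m,j}).
\]
So $\log\mu$ increases by at least a fixed positive amount. This is a contradiction if $c_0$ is small, which settles all $\alpha$ below some $\alpha_0>0$.

The directions with $\alpha\ge\alpha_0$ form a compact set, so it is enough to show that $h\not\equiv0$ for each of them. If $h\equiv0$, then $f\circ\gamma=0$, so $\gamma$ stays in the convex strip $0\le y\le1$. As $\dot y=\alpha/G^2$, the coordinate $x$ is unbounded. Then $|x|$ crosses a window, where $\mu$ strictly increases, a contradiction.

{\it Step 3: there are $\eta_m\to0$ such that, for large $m$, every $u_1\partial_x+u_2\partial_y\in X^\epsilon(p_m)$ has $u_2\le1+\eta_m$, where $p_m=(x_0,y_0-r_m^2)$.}
Let $R=1/r_l$ with $l>m$. No window meets $(R-1,R]$. For $\alpha\in[r_m^3,r_m^{3/2}]$, follow backwards the geodesic that arrives at $(R,y_0)$ with $\dot x>0$ and $\mu=\alpha$. Along it $0<\mu\le\alpha$, so it is a graph over $[-1,R]$. Let $[x',R]$ be the largest subinterval on which $\mu\ge\alpha/2$. On the part of a window $(i,j)$ that lies in $[x',R]$, both $dy/dx$ and $y_0-y$ are $\asymp(\alpha/r_i)w_{i,j}$. So the change of $\log\mu$ there is
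\[
\lesssim\frac{\alpha}{r_i}\,\sup\,\sech^2\frac{y-c_{i,j}}{w_{i,j}} .
\]
If $i>m$ and $m$ is large, then $|y-c_{i,j}|\gtrsim(\alpha/r_i)w_{i,j}$. Indeed, when $|y_0-c_{i,j}|\le w_{i,j}$, this holds because $\alpha/r_i$ is large. When $|y_0-c_{i,j}|\ge r_i/2$, it holds because $y_0-y\le r_i/4$. As $\sech^2z\lesssim z^{-2}$, the total change of $\log\mu$ on $[x',R]$ is
\[
\lesssim\sum_{i\le m}\frac{2^i\alpha}{r_i}+\sum_{i>m}\frac{2^ir_i}{\alpha}\lesssim2^m\Big(r_m^{1/2}+\frac{r_{m+1}}{r_m^3}\Big)\longrightarrow0 .
\]
Hence, for large $m$, we have $x'=-1$ and $\alpha\le(1+\eta_m)\mu$ throughout, where $\eta_m\to0$ does not depend on $l$ or $\alpha$.

At $x=x_0$ we have $y_0-y\asymp\alpha$. By continuity, some $\alpha$ in the given range makes the geodesic pass through $p_m$. Apply \eqref{eq:enl} with $q=(R,y_0)$ and $v=\partial_y\in X(q)$. With $\dot x$ and $\mu\ge r_m^3/2$ evaluated at $p_m$, we obtain
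\[
u_1\dot x+(u_2-1-\eta_m)\mu\le\epsilon/(R-1).
\]
By symmetry, $q=(-R,y_0)$ gives an inequality of the same form with $\dot x<0$. Use the one with $u_1\dot x\ge0$ and let $l\to\infty$. This proves Step 3.

Since $p_m\to p$, Steps 2 and 3 show that $p\in D_\epsilon(X)$. Thus $D_\epsilon(X)\supset[-1,1]\times C$, a set which does not have $\sigma$-finite length.
\end{proof}

\section{Convergence and failure of the extragradient-type algorithm}\label{sec:alg}

We return to $M=\Hy^n$ and determine when the algorithm of \cite{BBF} works. For a closed convex set $\Omega$, the problem $\mathrm{VIP}(X,\Omega)$ asks for $p^*\in\Omega$ and $u^*\in X(p^*)$ with $\langle u^*,\exp_{p^*}^{-1}q\rangle\ge0$ for all $q\in\Omega$. We write $P_\Omega$ for the metric projection.

\medskip\hrule\smallskip
\noindent{\bf The algorithm of \cite{BBF}}
\smallskip\hrule\smallskip
\noindent The parameters are $\epsilon>0$, $0<\delta_-<\delta_+<1$, $0<\alpha_-<\alpha_+$, $0<\beta<1$, and sequences $\alpha_k\in[\alpha_-,\alpha_+]$ and $\beta_k\in[\beta,1]$ fixed in advance. Start from $p^0\in\Omega$ and $\epsilon_0=\epsilon$.
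\begin{itemize}
\item[\bf(a)] Select $u^k\in X^{\epsilon_k}(p^k)$ so that $z^k:=P_\Omega(\exp_{p^k}(-\alpha_ku^k))$ and $d_k:=d(p^k,z^k)$ satisfy
\begin{equation}\label{eq:sel}
\langle w,\exp^{-1}_{p^k}z^k\rangle\le-\delta_+d_k^2/\alpha_k\qquad\text{for all } w\in X^{\epsilon_k}(p^k).
\end{equation}
\item[\bf(b)] Stop if $d_k=0$.
\item[\bf(c)] Put $\gamma_k(t)=\exp_{p^k}(t\exp_{p^k}^{-1}z^k)$. Let $\lambda_k$ be the largest $\lambda\in\{2^{-i}\beta_k:i\ge0\}$ such that
\begin{equation}\label{eq:test}
\langle v,\gamma_k'(\lambda)\rangle\le-\delta_-d_k^2/\alpha_k\qquad\text{for some } v\in X(\gamma_k(\lambda)).
\end{equation}
Put $y^k=\gamma_k(\lambda_k)$, and let $v^k$ be such a vector $v$.
\item[\bf(d)] With $S_k=\{p:\langle v^k,\exp^{-1}_{y^k}p\rangle\le0\}$, put $q^k=P_{S_k}(p^k)$, $p^{k+1}=P_\Omega(q^k)$ and $\epsilon_{k+1}=\min\{\epsilon_k,d_k^2\}$.
\end{itemize}
\hrule\medskip

A {\it run} is any sequence obtained with admissible selections. The steps can always be carried out \cite[Lemma 3.2]{BBF}. For (a), one can apply the Hartman--Stampacchia theorem to $u\mapsto-\exp_{p^k}^{-1}P_\Omega(\exp_{p^k}(-\alpha_ku))$ on $X^{\epsilon_k}(p^k)$. By the proof of \cite[Lemma 3.3]{BBF}, every solution $p^*$ satisfies
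\begin{equation}\label{eq:fejer}
d^2(p^*,p^{k+1})\le d^2(p^*,p^k)-d^2(p^k,q^k).
\end{equation}
Neither fact uses lower semicontinuity. Our first lemma follows the argument of \cite{IP,BBF}, with Theorem~\ref{th:ae} in place of \cite[Theorem 2.1]{BBF}.

\begin{lemma}\label{le:suf}
If $\mathrm{VIP}(X,\Omega)$ is solvable and $X$ is single-valued on $\Lambda(X)\cap\Omega$, then every infinite run converges to a solution.
\end{lemma}
\begin{proof}
By \eqref{eq:fejer}, $\{p^k\}$ is bounded and $d(p^k,q^k)\to0$. Hence $\{u^k\}$, $\{z^k\}$, $\{y^k\}$ and $\{v^k\}$ are bounded. If $\liminf d_k=0$, then $\epsilon_k\to0$, and a subsequence yields $\bar p=P_\Omega(\exp_{\bar p}(-\bar\alpha\bar u))$ with $\bar u\in X(\bar p)$ and $\bar\alpha>0$. So the cluster point $\bar p$ is a solution, and $p^k\to\bar p$ by \eqref{eq:fejer}.

Suppose instead that $d_k\ge r>0$ for all $k$. Then $\epsilon_k\ge\bar\epsilon:=\min\{\epsilon,r^2\}$. By \eqref{eq:test}, and since $q^k\in S_k$ and $\exp_{y^k}^{-1}$ is nonexpansive,
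\[
\lambda_k\delta_-r^2/\alpha_+\le\langle v^k,\exp_{y^k}^{-1}p^k-\exp_{y^k}^{-1}q^k\rangle\le\|v^k\|\,d(p^k,q^k).
\]
Thus $\lambda_k\to0$, and for large $k$ the test \eqref{eq:test} fails at $2\lambda_k$. Take $\xi^k\in X(\gamma_k(2\lambda_k))$, and pass to a subsequence along which $(p^k,z^k,\alpha_k,\xi^k)\to(\bar p,\bar z,\bar\alpha,\bar\xi)$. Then $\bar\xi\in X(\bar p)$ and
\[
\langle\bar\xi,\exp_{\bar p}^{-1}\bar z\rangle\ge-\delta_-d^2(\bar p,\bar z)/\bar\alpha .
\]
There are $w^k\in X^{\bar\epsilon}(p^k)$ with $w^k\to\bar\xi$. If $\bar p\notin\Lambda(X)$, this follows from Theorem~\ref{th:ae}(i). Otherwise $X(\bar p)=\{\bar\xi\}$ and any $w^k\in X(p^k)$ will do. Now \eqref{eq:sel} gives $\langle\bar\xi,\exp_{\bar p}^{-1}\bar z\rangle\le-\delta_+d^2(\bar p,\bar z)/\bar\alpha$. This is impossible, as $\delta_-<\delta_+$ and $d(\bar p,\bar z)\ge r$.
\end{proof}

\begin{lemma}\label{le:nec}
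Fix the parameters, and suppose that $X$ is multivalued at some $\bar p\in\Lambda(X)$. Then there are a Killing field $K$ and a geodesic segment $\Omega=\sigma([-1,1])$ such that $\mathrm{VIP}(X+K,\Omega)$ is solvable, but every run starting in $\sigma((0,1])$ is infinite and converges to a point that is not a solution.
\end{lemma}
\begin{proof}
After subtracting a Killing field, we may assume that $0\in X$ on an ideal simplex containing $\bar p$. Let $b\in X(\bar p)$ have maximal norm $m>0$, and put $\sigma(t)=\exp_{\bar p}(-tb/m)$. By Lemma~\ref{le:key}(i) and \eqref{eq:rho}, $\langle u,\sigma'(t)\rangle\ge0$ for $t>0$ and $u\in X^\epsilon(\sigma(t))$. By monotonicity, $\langle v,\sigma'(t)\rangle\le-m$ for $t<0$ and $v\in X(\sigma(t))$.

Let $K_1$ and $K_2$ generate the unit speed translations along $\sigma$ and along a perpendicular geodesic through $\bar p$. On $\sigma$ we have $K_1=\sigma'$, $K_2\perp\sigma'$ and $\|K_2\|\ge1$. Fix $N$ larger than the norms of all values of $X$ on $\Omega$. For $\eta\in(0,1]$, put $K=(m+\eta)K_1+NK_2$ and $Y=X+K$. No value of $Y$ on $\Omega$ is parallel to $\sigma'$, and
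\begin{equation}\label{eq:three}
\langle Y^\epsilon(\sigma(t)),\sigma'(t)\rangle\ge m\ \ (t>0),\qquad
\langle Y(\bar p),\sigma'(0)\rangle\ge\eta,\qquad
\langle Y(\sigma(t)),\sigma'(t)\rangle\le\eta\ \ (t<0),
\end{equation}
where each inequality holds for all elements of the set. So no $\sigma(t)$ with $t\ge0$ is a solution. A solution exists: the map $t\mapsto\langle Y(\sigma(t)),\sigma'(t)\rangle$ on $[-1,1]$ is bounded and interval-valued with closed graph, so it either takes the value $0$ or has constant sign.

Let $t\in[0,1]$, $\alpha\in[\alpha_-,\alpha_+]$, and $u\in T_{\sigma(t)}M$ with $\langle u,\sigma'(t)\rangle\ge m$. The convex function $\tau\mapsto d^2(\sigma(\tau),\exp_{\sigma(t)}(-\alpha u))$ has positive derivative at $t$. So its minimizer $t'$ on $[-1,1]$ satisfies $t'<t$. The values of $Y^\epsilon$ on $\Omega$ are bounded independently of $\eta$. For $u$ within this bound, compactness gives $t-t'\ge r$, with $r>0$ independent of $\eta$. We now choose $\eta<\delta_-r/\alpha_+$.

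Suppose that $p^k=\sigma(t)$ with $t>0$. Then $z^k=\sigma(t-d_k)$ with $d_k\ge r$, so the run does not stop. The test \eqref{eq:test} requires $\langle v,\sigma'\rangle\ge\delta_-d_k/\alpha_k>\eta$. By \eqref{eq:three}, $y^k=\sigma(s)$ with $0\le s<t$. The point $p^k$ lies outside $S_k$, and $q^k\ne y^k$ because $v^k$ is not parallel to $\sigma'$. So the triangle $p^kq^ky^k$ has a right angle at $q^k$ and acute angles at $p^k$ and $y^k$. It follows that $p^{k+1}=P_\Omega(q^k)$ lies strictly between $y^k$ and $p^k$. By induction, $p^k=\sigma(t_k)$ with $t_k$ positive and decreasing. The limit is therefore not a solution.
\end{proof}

\begin{theorem}\label{th:iff}
Let $X$ be maximal monotone on $\Hy^n$ with full domain, and fix any parameters. The following statements are equivalent.
\begin{itemize}
\item[i)] $X$ is single-valued at every point of $\Lambda(X)$.
\item[ii)] For every Killing field $K$ and every closed convex $\Omega$ such that $\mathrm{VIP}(X+K,\Omega)$ is solvable, every infinite run for this problem converges to a solution.
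\end{itemize}
\end{theorem}
\begin{proof}
Since $\Lambda(X+K)=\Lambda(X)$, this follows from Lemmas~\ref{le:suf} and~\ref{le:nec}.
\end{proof}

\begin{remark}
Condition (i) holds for single-valued fields. It also holds for strictly monotone fields, for which $\Lambda(X)=\varnothing$. For these two classes on $\Hy^n$, the conclusion of \cite[Theorem 3.1]{BBF} is valid.
\end{remark}

The problem in Lemma~\ref{le:nec} depends on the parameters and has a one-dimensional constraint set. The next two problems are unconstrained and do not depend on the parameters.

\begin{theorem}\label{th:jam}
Let $\Omega=M$.
\begin{itemize}
\item[i)] On $\Hy^n$ there is a maximal monotone field with full domain, whose zeros form a hyperplane, with the following property. For every choice of parameters and almost every $p^0\in\Hy^n$, every run is infinite and stays at a positive distance from the solution set.
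\item[ii)] On $\Hy^2$ there are a maximal monotone field with full domain and a unique zero $p^*$, and a nonempty open set $U$, with the following property. For every choice of parameters and almost every $p^0\in U$, every run is infinite and satisfies $d(p^k,p^*)>\operatorname{artanh}(1/\sqrt2)$ for all $k$.
\end{itemize}
\end{theorem}
\begin{proof}
We use Klein coordinates. For (i), let $g$ be the odd nondecreasing map on $(-1,1)$ that equals $1/j!$ on $(2^{-j},2^{1-j})$ for $j\ge1$, with $g(0)=0$ and its jumps filled in. Put
\[
X(x)=g(x_1)e_1,\qquad Z(x)=e_1,\qquad W=\{x:|x_1|\in\{0,\tfrac12,\tfrac14,\dots\}\}.
\]
For (ii), let $Jx=(-x_2,x_1)$, let $H$ be the Heaviside function with $H(0)=[0,1]$, and put
\[
X(x)=Jx+2H(x_1-\tfrac12)e_1,\qquad Z(x)=Jx,\qquad W=\{x:x_1=\tfrac12\}.
\]
Up to a Killing field, each $X$ is a Euclidean subdifferential, so it is maximal monotone. The zero sets are $\{x_1=0\}$ and $\{0\}$. Every chord on which $x_1$ is constant is rigid. By Lemma~\ref{le:key}(iii), $X^\epsilon=X$ off $W$ for all $\epsilon$.

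We first discard a null set of starting points. For $s>0$ and $Z(p)\neq0$, let $Y_s(p)=\exp_p(-sZ(p))$. Let $Q_s(p)$ be the projection of $p$ onto $\{q:\langle Z(y),\exp_y^{-1}q\rangle\le0\}$, where $y=Y_s(p)$. These maps are continuous and commute with the flow of the Killing field $Z$. Let $\mathcal N$ be the union of $W$ and its preimages under all maps $Y_{s_k}\circ Q_{s_{k-1}}\circ\dots\circ Q_{s_0}$, with $s_0,\dots,s_k$ in the countable set $\{2^{-i}\alpha_l\beta_l/j!\}$. Each orbit of the flow meets $W$ at countably many times. So the same holds for the Borel set $\mathcal N$, which is null by Fubini's theorem. Let $p^0\notin\mathcal N$. In both cases below, as long as no $y^k$ has fallen on $W$, the points $y^k$ and $p^{k+1}$ are given by these maps. By induction, $y^k\notin W$ for all $k$.

(i) By symmetry, it suffices to treat starting points with positive first coordinate. Choose $l$ such that $p^0_1>2^{-l}$ and $1/(l+1)<\delta_-$. Suppose that $p^k\notin W$ and $p^k_1>2^{-l}$. Then $u^k=aZ(p^k)$ with $a=g(p_1^k)\ge1/l!$, so $d_k>0$. Since $\langle Z,\gamma_k'\rangle$ is constant, a vector $a'Z(\gamma_k(\lambda))$ passes the test \eqref{eq:test} exactly when $a'\ge\delta_-a$. Where $x_1<2^{-l}$, all values of $g$ are at most $1/(l+1)!<\delta_-a$. Hence $y^k_1>2^{-l}$. By \eqref{eq:rho}, $S_k=\{x:x_1\le y^k_1\}$, so $p_1^{k+1}=y_1^k$. The run therefore stays in $\{x_1>2^{-l}\}$, which is at positive distance from $\{x_1=0\}$.

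(ii) Let $U=\{x\in B:x_1<\frac12,\ x_1+x_2>1\}$. Its points satisfy $x_1>0$, $x_2>\frac12$ and $|x|>1/\sqrt2$. It suffices to show that $x=p^k\in U$ implies $p^{k+1}\in U$. We have $u^k=Jx\ne0$, and the trial points have the form $y=x-\tau Jx$ with $\tau>0$. If $y_1>\frac12$, then
\[
X(y)\cdot(y-x)=\tau(2x_2-|x|^2)>0,
\]
so the left side of \eqref{eq:test} is positive and the test fails. Hence $y=y^k$ has $y_1<\frac12$, and $v^k=Jy$. The boundary of $S_k$ is the diameter through $y$. Hyperbolic and Euclidean projections onto a diameter agree, so $p^{k+1}=y/(1+\tau^2)$. In particular, $p_1^{k+1}<\frac12$.

The points of the segment $[x,y]$ have norm greater than $1/\sqrt2$ and first coordinate in $(0,\frac12)$. So the segment misses the diagonal, and $y_1<y_2$. This means that $\tau(x_1+x_2)<x_2-x_1$. Therefore
\[
p_1^{k+1}+p_2^{k+1}=\frac{x_1+x_2+\tau(x_2-x_1)}{1+\tau^2}>x_1+x_2>1,
\]
and $p^{k+1}\in U$.
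\end{proof}

\section{Conclusions}\label{sec:con}

Formula \eqref{eq:klein} explains the difference from the linear theory. In hyperbolic space the tolerance $\epsilon\rho$ vanishes on the ideal boundary, so a rigid simplex imposes on $X^\epsilon$ the same inequalities as on $X$. This creates the discontinuities, and it also confines them to countably many Lipschitz hypersurfaces. By Theorem~\ref{th:jam}, neither a different choice of parameters nor a starting point drawn from a density repairs the algorithm.

The set $[-1,1]\times C$ in Theorem~\ref{th:pinched} still has measure zero. We have not determined whether $X^\epsilon$ is lower semicontinuous almost everywhere on every Hadamard manifold.

\end{document}
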